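\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mi}{\mathrm{I}}
\newcommand{\en}{\mathrm{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Order Effects, Truthful Agents, and Coherent Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much the speaking order can change what truthful Bayesian agents agree on, in Kong's blackboard model of multistable perception with finite signal spaces. The beliefs reached under different orders must be coherent: they are posteriors of observers who share a prior. We show that, up to arbitrarily small error, this is the only constraint, even when the signals are independent and uniform and together determine the target. For two agents and a binary target, the two outcomes can differ by $d$ at every stimulus if $d<1/2$. If $1/2<d<1$, the supremum of the probability of such a gap is $2(1-d)/(2-d)$. For three or more agents, there is an information structure in which every stimulus can be perceived, within $\epsilon$, as every belief. We find the number of rounds this requires up to an additive constant, for fixed numbers of agents and labels. Finally, with three agents and $N$ values per signal, one stimulus can have $2^{\Theta(N)}$ outcomes, and deciding whether the order matters is NP-complete.
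\end{abstract}

\section{Introduction}

\begin{figure}[ht]
\centering
$\begin{array}{|c|c|c|}\hline
\mathbf{1}&0&0\\ \hline
0&1&1/2\\ \hline
\end{array}$
\caption{\textbf{Certain or Undecided.} Each entry is the probability that the picture shows a duck.}
\label{fig:small}
\end{figure}

Draw a cell of Figure~\ref{fig:small} uniformly at random. One agent sees the row, another sees the column, and they take turns announcing their probabilities of a duck. Suppose the cell is the top left one. If the row agent starts, she announces $1/3$, which gives away her row, and the two become certain of a duck. If the column agent starts, he announces $1/2$, which rules out the last column. Both rows now average $1/2$, nobody has anything to add, and the two remain undecided.

How far apart can such conclusions be, when the agents and the evidence are the same and only the order changes?

Kong~\cite{kong} raised order effects in a model of multistable perception, where a stable perception is a consensus among agents who each hold one component of a stimulus. She showed that conditionally independent signals, or substitutes, allow only one perfect consensus belief, building on \cite{ks,fnw}. She also gave a two-agent example in which two orders lead one stimulus to beliefs at distance $0.5$ \cite[Observation 4.6]{kong}. That example uses hand-picked threshold messages. Its order effect disappears if the agents announce their beliefs, because the first speaker then reveals her whole signal.

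One might expect truthful agents to be fairly rigid. An agent who is passed over forgets nothing, and she will be asked again later. There is also a probabilistic constraint. The outcome of each order is a posterior under the common prior, so the outcomes form a \emph{coherent} family \cite{ddm}. Two coherent beliefs cannot often contradict each other \cite{bp}.

We show that coherence is the only constraint on the joint distribution of outcomes, up to arbitrarily small error (Theorem~\ref{thm:main} and Corollary~\ref{cor:closure}). Take any observers with arbitrarily correlated information, one for each opening sequence of speakers. There is a single information structure in which each opening leads the agents to perfect consensus near the belief of the corresponding observer. This holds at every stimulus, and the agents' own signals are independent and uniform.

This tells us how far Kong's $0.5$ can be improved. For two truthful agents and a binary target, $0.5$ is the threshold for gaps that occur at every stimulus (Theorem~\ref{thm:two}). With three agents, every stimulus can be led close to every belief, including near-certainty of each label. For fixed $n\ge3$ agents and $k$ labels, accuracy $\epsilon$ needs
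\[
\log_{n-1}\!\big(\epsilon^{-(k-1)}\ln(1/\epsilon)\big)+O(1)
\]
rounds, and this many suffice (Theorem~\ref{thm:three}). The third agent also changes small structures. The largest number of outcomes of one stimulus jumps from two to exponential in the number of signal values. Detecting an order effect goes from polynomial time to NP-complete (Theorems~\ref{thm:count} and~\ref{thm:np}).

Dialogues of announced posteriors go back to Geanakoplos and Polemarchakis~\cite{gp82}, who proved that they end in agreement. It is known that the agreed value can depend on the protocol. Houy and M\'enager~\cite{hm} studied this dependence and showed that it vanishes when disagreement over two protocols is common knowledge. The closest results to ours say that essentially any sequence of announcements is produced by some information structure \cite{pol,dls,gp23}. They prescribe one conversation, under one order, at one state. We prescribe the outcomes of all openings at all states in the same structure, which is why a constraint appears. Bayesian reasoning on networks is known to be hard \cite{hjmr}, but there the hard task is computing a belief. Here every belief is easy to compute, and the difficulty comes from the choice of order.

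Our constructions borrow two devices. We hide information by splitting it into random shares and by permuting a table, as in secure computation \cite{fkn}. We also use signal values whose only purpose is to be ruled out in sequence, as in \cite{gp82,gp23}. The main new ingredient lets whichever agent speaks first permanently cancel the messages that the others were about to send.

\section{A Truthful Communication Model}

We use the blackboard model of \cite{kong}.

\paragraph{Stimulus, Target, and Beliefs} There are $n\ge2$ agents. Agent $i$ sees a signal $X_i$ in a finite set $\mathcal S_i$. The target $W$ takes values in a set $\Omega$ of $k\geq2$ labels. The information structure $\theta$ is the joint distribution of $\bX=(X_1,\dots,X_n)$ and $W$. A \emph{stimulus} is a value $\bx$ of positive probability. A \emph{history} is a rectangle $h=B_1\times\dots\times B_n$ of positive probability, consisting of the signal profiles consistent with the board. The global and local beliefs are
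\[
\bq_h=\Pr[W=\cdot\mid h],\qquad \bq_{h,x_i}=\Pr[W=\cdot\mid h,X_i=x_i].
\]
A history is a \emph{perfect consensus} if all local beliefs equal $\bq_h$. Distances between beliefs are in total variation. For a binary target we identify a belief with the probability of $W=1$.

\paragraph{Orders and Percepts} An \emph{order} is a sequence of agents in which each agent appears infinitely often. The identity of the speaker carries no information. A \emph{truthful} agent writes her local belief on her turn. This shrinks $B_i$ to the values that give the same local belief. A history can shrink only finitely often, so it ends at a perfect consensus. We call its global belief the \emph{percept} of the stimulus under the order. The percept is \emph{reached within $T$ rounds} if the history after $T$ rounds is a perfect consensus.

An agent who speaks twice in a row adds nothing the second time. Deleting such repeats gives the \emph{reduction} of an order, which determines the percept. Let $\Sigma_T$ be the set of words of length $T$ over $\{1,\dots,n\}$ with no two consecutive letters equal. Then $|\Sigma_T|=n(n-1)^{T-1}$.

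\paragraph{Rewards \& Costs} In Kong's model, a myopic agent who sends $f(X_i)$ at history $h$ has expected utility
\[
\mi(f(X_i);W\mid h)-\beta\,\en(f(X_i)\mid h),
\]
where $\beta>0$ is the price of communication. Truthful announcements are what such an agent chooses when the price is small.

\begin{proposition}[Small Price $\Rightarrow$ Truthful Agents]\label{prop:myopic}
Let $\theta$ give positive probability to every signal profile. There is $\beta_0>0$ such that, for each $0<\beta<\beta_0$, the following holds for all structures in some neighborhood of $\theta$. At every history, the unique utility-maximizing partition of each $B_i$ is the partition by local beliefs under $\theta$.
\end{proposition}

The proposition applies to all structures built below. Their order effects therefore occur for utility-maximizing agents at a small positive price, and at that price they survive small perturbations of $\theta$. All proofs are in the appendix.

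\section{Coherent Beliefs $\Rightarrow$ Order Effects}

This section characterizes the joint distributions of percepts.

\begin{definition}[Coherence \cite{ddm}]
Let $W,V_1,\dots,V_m$ be random variables on a finite probability space, and let $\bp_j=\Pr[W=\cdot\mid V_j]$. The distribution of $(W,\bp_1,\dots,\bp_m)$ is called \emph{coherent}.
\end{definition}

The target and the percepts under any $m$ fixed orders are coherent, since we can take $V_j$ to be the final history under the $j$th order. For the converse we work with equally likely states.

\begin{definition}[View System]
A \emph{view system of depth $T$} consists of a set $[M]=\{1,\dots,M\}$, a labeling $\lambda:[M]\to\Omega$, and a function $V_\sigma$ on $[M]$ for each $\sigma\in\Sigma_T$. We write $\bp_\sigma(z)$ for the distribution of $\lambda(z')$ when $z'$ is uniform on the cell $\{z':V_\sigma(z')=V_\sigma(z)\}$.
\end{definition}

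\begin{theorem}[Every View System Is an Order Effect]\label{thm:main}
Let $n\ge2$, $T\ge1$ and $0<\eta<1$, and fix a view system of depth $T$. There are an information structure and a function $Z$ of the stimulus with the following properties.
\begin{enumerate}
\item The signals are independent and uniform, and $W$ is a function of $\bX$.
\item $Z(\bX)$ is uniform on $[M]$, and $\Pr[W\ne\lambda(Z(\bX))]\le\eta$.
\item For every stimulus $\bx$, every $\sigma\in\Sigma_T$, and every order whose reduction begins with $\sigma$, the percept is within $\eta$ of $\bp_\sigma(Z(\bx))$.
\item If $\sigma$ is followed by $2,1,2,\dots,n$, the percept is reached within $T+n+1$ rounds.
\end{enumerate}
\end{theorem}

\paragraph{Hiding the State} Agent 1 holds a random permutation $\pi$ of $[M]$, agent 2 holds a random index $J$, and $Z=\pi(J)$. Neither knows anything about $Z$ alone. If agent 1 publishes the table $V_\sigma\circ\pi$, agent 2 learns exactly $V_\sigma(Z)$. Once he announces his belief, there is nothing left to say. So any view can be turned into a perfect consensus, provided a truthful agent can be made to publish the right table and no other.

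\paragraph{Letting the Order Choose} We perturb the distribution of $W$ by small terms, each multiplied by a product of random signs called a key. A term averages to zero for anyone who is missing one of its signs. When a key becomes public, each possible next speaker finds that her belief depends on the signs of a new key, and she would reveal them all if picked. Whoever is picked also reveals a selector. The selector makes one sign of each competitor's key irrelevant to $W$, so that sign is never revealed. The order thus opens exactly one path in a tree of keys, and the last key makes agent 1 publish one table.

\begin{corollary}[Coherence Is the Only Constraint]\label{cor:closure}
Fix $n\ge2$ and finitely many orders with distinct reductions. As $\theta$ varies, the joint distributions of the target and the percepts form a dense subset of the coherent distributions, in the topology of weak convergence. This remains true if the signals must be independent and uniform and must determine the target.
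\end{corollary}

\section{Impact of the Number of Agents}

With two agents the only choice is who starts. With three, there is a new choice in every round.

\subsection{Two Agents $\Rightarrow$ At Most Two Percepts}

For two agents every reduction is $1212\cdots$ or $2121\cdots$. Write $q^{(i)}$ for the percept when agent $i$ starts.

\begin{theorem}[Two Agents]\label{thm:two}
Let $n=2$ and let the target be binary.
\begin{enumerate}
\item For every $d<1/2$, some structure has $|q^{(1)}-q^{(2)}|\ge d$ at every stimulus.
\item For $1/2<d<1$,
\[
\sup_\theta\ \Pr\big[\,|q^{(1)}-q^{(2)}|\ge d\,\big]=\frac{2(1-d)}{2-d}.
\]
\end{enumerate}
Both statements remain true for independent uniform signals that determine the target.
\end{theorem}

The upper bound is the inequality of Burdzy and Pal~\cite{bp} for coherent pairs. What is new is that it can be approached by changing only the first speaker of a truthful dialogue.

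\subsection{Three Agents $\Rightarrow$ Every Percept}

\begin{definition}[Universal Ambiguity]
A structure is \emph{$(\epsilon,T)$-universally ambiguous} if, for every stimulus and every belief $\bp$ on $\Omega$, some order reaches, within $T$ rounds, a percept within $\epsilon$ of $\bp$.
\end{definition}

\begin{theorem}[Three or More Agents]\label{thm:three}
Fix $n\ge3$ and $k\ge2$. As $\epsilon\to0$, the least $T$ for which an $(\epsilon,T)$-universally ambiguous structure exists is
\[
\log_{n-1}\!\big(\epsilon^{-(k-1)}\ln(1/\epsilon)\big)+O(1),
\]
where the constant depends only on $n$ and $k$. The upper bound is achieved by independent uniform signals that determine the target.
\end{theorem}

The factor $\epsilon^{-(k-1)}$ counts the beliefs to be reached. The factor $\ln(1/\epsilon)$ comes from calibration. Under a fixed order, a percept that gives the true label little weight must be rare, so many orders are needed to produce it at every stimulus.

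The order that produces a given belief depends on the stimulus, as in Kong's observation. Nobody needs to choose it deliberately. If speakers are picked uniformly at random, the first $T$ letters of the reduction are uniform on $\Sigma_T$. In our structure, every stimulus then leads to within $\epsilon$ of any given belief with probability $\Omega(\epsilon^{k-1}/\ln(1/\epsilon))$.

\section{Order Effect or Not?}

The signal spaces in Theorem~\ref{thm:main} are very large. This section shows that the difference between two and three agents is already present in small ones.

\begin{theorem}[Number of Percepts]\label{thm:count}
With three agents and at most $N$ values per signal, a stimulus has at most $2^{3(N-1)}$ percepts. There are such structures, with a binary target and independent uniform signals, in which a stimulus has at least $2^{N/4-O(\log N)}$ distinct percepts.
\end{theorem}

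\begin{theorem}[Detecting an Order Effect]\label{thm:np}
Given $\theta$ as a table of rational probabilities and given a stimulus, consider deciding whether the stimulus has more than one percept. For two agents this takes polynomial time. For three agents it is NP-complete. It is NP-hard even for a binary target and independent uniform signals, under the promise that the set of percepts is either $\{0.99\}$ or $\{0.5,\,0.99\}$.
\end{theorem}

Both constructions use a conversation in which every announcement is $1/2$ for a long time. Each announcement still rules out some signal values. Agents 1 and 2 advance a clock in this way, and agent 3 records one bit per tick by speaking or not speaking. The recorded bits determine the percept.

\section{Conclusion and Discussion}

Under substitutes, the speaking order has no effect on the percept of truthful agents. Under independent signals it can have, approximately, any effect that coherence allows. Knowing that a belief is a perfect consensus therefore places no further closed constraint on how it varies with the order. Two truthful agents are at most bistable, while three can be ambiguous between all beliefs at every stimulus.

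These are worst-case results. The price $\beta_0$ in Proposition~\ref{prop:myopic} depends on the structure and can be tiny for ours. We do not know which order effects survive at a fixed price. We also leave open the boundary case $d=1/2$ in Theorem~\ref{thm:two} and the constant in the exponent of Theorem~\ref{thm:count}.

\appendix

\section{Proofs for Section 2}

\begin{proof}[Proof of Proposition~\ref{prop:myopic}]
Fix $h$ and $i$, and let $f^*$ be the partition of $B_i$ by local beliefs. For any partition $f$ we have $\mi(f(X_i);W\mid h)\le\mi(X_i;W\mid h)$. Equality holds exactly when the local belief is constant on each part, that is, when $f$ refines $f^*$.

A proper refinement of $f^*$ has the same reward and strictly larger entropy. Any partition that does not refine $f^*$ loses a positive reward and saves at most $\log|\mathcal S_i|$ in entropy. There are finitely many triples $(h,i,f)$, so $f^*$ is strictly best in all of them once $\beta$ is small enough. For fixed $\beta$, these are finitely many strict inequalities between continuous functions of the structure. They persist in a neighborhood of $\theta$.
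\end{proof}

\section{Proofs for Section 3}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\eta$ is rational. We first build a structure in which $W$ is random given $\bX$, and remove this randomness in the last step.

\paragraph{Step 1: The signals} For $\sigma\in\Sigma_T$, let $\sigma^+$ be $\sigma2$ if $\sigma$ ends in $1$, and $\sigma$ otherwise. Consider the prefix tree whose nodes are the words $\sigma^+$ and all their prefixes. Its root is the empty word. The \emph{owner} of any other node is its last letter. Siblings have different owners, a node and its child have different owners, and no $\sigma^+$ is owned by agent 1.

A \emph{sign} is a uniform element of $\{\pm1\}$. The owner of a node $\tau$ holds the following signs, which we call the signs of $\tau$:
\begin{itemize}
\item a \emph{selector} $s_\tau$;
\item a \emph{share} $y_{\tau,\tau',e}$ for each sibling $\tau'$ of $\tau$ and each $e\in\{\pm1\}$.
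\end{itemize}
The \emph{key} $K_\tau$ is the product of all signs of $\tau$. The root has key $1$. In addition, agent 1 holds a sign $r_\sigma$ for each $\sigma\in\Sigma_T$ and a uniform permutation $\pi$ of $[M]$. Agent 2 holds a uniform $J\in[M]$. All these variables are independent. Put $Z=\pi(J)$.

\paragraph{Step 2: The target} Let $g_\sigma(\pi)$ be a positive integer that encodes the table $V_\sigma\circ\pi$, with different tables receiving different codes. Writing $\rho$ for the parent of $\tau$, define three kinds of \emph{terms}:
\[
\text{(a)}\ \ K_\rho\,s_\tau,\qquad
\text{(b)}\ \ K_\rho\,y_{\tau,\tau',e}\,(1+e\,s_{\tau'}),\qquad
\text{(c)}\ \ K_{\sigma^+}\,r_\sigma\,g_\sigma(\pi).
\]
There is one term for each selector, each share and each $\sigma$. Let $\Phi=\sum_t c_t\,t$ be a linear combination of all the terms $t$. Fix two labels $\omega_0\neq\omega_1$. Let $\delta_\omega$ be the point mass at $\omega$ and $\mathbf u$ the uniform distribution on $\Omega$. Set
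\begin{equation}\label{eq:target}
\Pr[W=\cdot\mid\bx]=\Big(1-\frac\eta2\Big)\delta_{\lambda(Z)}+\frac\eta2\,\mathbf u+\Phi(\bx)\,(\delta_{\omega_1}-\delta_{\omega_0}).
\end{equation}
We take the $c_t$ small enough that $|\Phi|\le\eta/(2k)$. Then \eqref{eq:target} is a distribution within $\eta$ of $\delta_{\lambda(Z)}$. Since $Z$ is uniform, property 2 holds.

By the \emph{mean} of a quantity for agent $i$, we mean its expectation given the history and her signal. Means of the terms and of $\delta_{\lambda(Z)}$ do not depend on the $c_t$. Fix a rectangle, an agent, and two of her signal values. If some term has different means at the two values, then equality of the two local beliefs confines $(c_t)$ to a hyperplane. There are finitely many such hyperplanes, so we can choose small rational $c_t$ outside all of them. With this choice:
\begin{quote}
$(\ast)$ Announcing a local belief reveals exactly the same as announcing the mean of $\delta_{\lambda(Z)}$ and the mean of every term.
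\end{quote}

\paragraph{Step 3: The invariant} Fix a stimulus and an order. A pointer starts at the root. After each turn, it moves to the child owned by the speaker if there is one, and otherwise stays put. Let $\cP$ be the path from the root to the pointer. It contains at most one node of the form $\sigma^+$.

We claim that the history always consists of fixing some signs, called \emph{public}, and restricting $\pi$ and $J$ as in (I4). The other signs are unrestricted and are called \emph{hidden}. Moreover:
\begin{description}
\item[(I1)] All signs of nodes in $\cP$ are public.
\item[(I2)] Let $\tau\notin\cP$. If $\tau$ has a sibling $\tau'\in\cP$, then $y_{\tau,\tau',-s_{\tau'}}$ is hidden. Otherwise all signs of $\tau$ are hidden.
\item[(I3)] The sign $r_\sigma$ is hidden whenever $\sigma^+\notin\cP$.
\item[(I4)] There are three stages. In stage 0, $\pi$ and $J$ are unrestricted. Stage 1 begins when agent 1 speaks with some $\sigma^+\in\cP$. In it, the table $V_\sigma\circ\pi$ is public and $J$ is unrestricted. Stage 2 begins when agent 2 next speaks. In it, $J$ is also restricted to $D=\{j:\bp_\sigma(\pi(j))=\bp\}$, where $\bp$ is the true value of $\bp_\sigma(Z)$. The set $D$ is determined by the table and $\bp$.
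\end{description}
The claim holds initially. Assume it holds before a turn of agent $i$. Hidden signs are uniform and independent of all other coordinates, given the history. So a term has mean zero for $i$ if one of its factors is a hidden sign that she does not hold. We now compute what she reveals, using $(\ast)$.

\emph{Terms (a) and (b) with $\rho\notin\cP$.} By (I2), $K_\rho$ contains a hidden sign. Neither $\tau$ nor any sibling of $\tau$ is in $\cP$, so all signs of $\tau$ are hidden. The term therefore has two hidden factors held by different agents, the owners of $\rho$ and $\tau$. Its mean is zero.

\emph{Terms (a) and (b) with $\rho\in\cP$.} Here $K_\rho$ is public. Suppose $i$ owns $\tau$. Then (a) reveals $s_\tau$. She does not own $\tau'$, so the mean of (b) is $K_\rho\,y_{\tau,\tau',e}$ times
\[
1\ \text{ if $s_{\tau'}$ is hidden},\qquad
2\ \text{ if $s_{\tau'}$ is public and equals $e$},\qquad
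0\ \text{ if $s_{\tau'}$ is public and equals $-e$}.
\]
Call the share \emph{blocked} in the last case. She reveals it exactly when it is not blocked, and a blocked share stays blocked. Now suppose $i$ does not own $\tau$. The mean of (a) is then constant. The mean of (b) can depend on her signal only through $s_{\tau'}$, and only if she owns $\tau'$. In that case she reveals $s_{\tau'}$ anyway.

So these terms reveal exactly the selectors and unblocked shares of those children of nodes in $\cP$ that $i$ owns. All signs of the children of the pointer are hidden before the turn, so none of their shares is blocked. If $i$ owns such a child, all its signs become public and it joins $\cP$. Its siblings remain entirely hidden during this turn. Every earlier node of $\cP$ has a child $\tau'\in\cP$ with a public selector, so $y_{\tau,\tau',-s_{\tau'}}$ is blocked for each other child $\tau$. This preserves (I1) and (I2).

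\emph{Terms (c).} If $\sigma^+\notin\cP$, then $r_\sigma$ is hidden and held by agent 1, while $K_{\sigma^+}$ contains a hidden sign held by another agent. The mean is zero. If $\sigma^+\in\cP$, then $K_{\sigma^+}$ is public. The mean is constant for $i\ne1$, because signals are independent on a rectangle. Agent 1 reveals $r_\sigma g_\sigma(\pi)$, which is equivalent to revealing $r_\sigma$ and the table. This preserves (I3) and accounts for the start of stage 1.

\emph{The mean of $\delta_{\lambda(Z)}$.} It is always constant for $i\geq3$. In stage 0, $Z$ is uniform given $\pi$ and also uniform given $J$, so the mean is constant for everyone. In stage 1 it is still constant for agent 1. For agent 2, $\pi$ is now uniform among the permutations with the public table. Given $J=j$, the state $\pi(j)$ is uniform on the cell of $V_\sigma$ named by entry $j$ of the table. His mean is therefore $\bp_\sigma(Z)$, and announcing it starts stage 2.

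In stage 2, every remaining permutation maps $D$ onto $\{z:\bp_\sigma(z)=\bp\}$. This set is a union of cells, each with label distribution $\bp$. So agent 1's mean is $\bp$ for every remaining $\pi$, and agent 2's mean is $\bp$ for every $j\in D$. Nothing more is revealed about $\pi$ or $J$. This proves (I4) and completes the induction.

\paragraph{Step 4: The percept} Suppose the reduction begins with $\sigma$. Every agent speaks infinitely often, so the pointer reaches $\sigma^+$ and the conversation reaches stage 2. From then on, the expectation of $\delta_{\lambda(Z)}$ given the history is $\bp=\bp_\sigma(Z(\bx))$. By \eqref{eq:target}, the global belief is within $\eta/2+\eta/(2k)\le\eta$ of $\bp$. This is property 3.

After the speakers $\sigma,2$, the pointer is at $\sigma^+$ and never moves again. The turns $1,2,\dots,n$ then bring the conversation to stage 2. They also make public $r_\sigma$ and every selector and unblocked share of a child of a node in $\cP$. By Step 3 all means are now constant, so the history is a perfect consensus. This is property 4.

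\paragraph{Step 5: A deterministic target} All probabilities in \eqref{eq:target} are multiples of $1/Q$ for some integer $Q$. Give agents 1 and 2 further independent uniform variables $U_1,U_2\in\mathbb Z_Q$. Define $W$ as a function of the old signals and $U_1+U_2$, so that its distribution given the old signals is \eqref{eq:target}.

As long as the history restricts neither $U_i$, the sum $U_1+U_2$ is uniform given the old signals and either one of $U_1,U_2$. The local beliefs are then the same as before and do not depend on $U_1$ or $U_2$. By induction these variables are never restricted, and every conversation is unchanged. This gives property 1.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closure}]
We have already seen that percepts are coherent. Conversely, take a coherent distribution and discard the states of probability zero. Perturb the remaining probabilities slightly, to positive multiples of $1/M$ for some $M$. The posteriors change continuously. Split the states into $M$ equally likely ones.

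Choose $T$ so that the given reductions have distinct prefixes in $\Sigma_T$. Assign the given views to these prefixes and constant views to all other words. Now apply Theorem~\ref{thm:main}, and let the perturbation and $\eta$ tend to zero.
\end{proof}

\section{Proofs for Section 4}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For the first statement, take two states with different labels, a constant view $V_1$, and a fully revealing view $V_2$. The two beliefs differ by $1/2$ at both states. Apply Theorem~\ref{thm:main} with $T=1$ and $2\eta\le1/2-d$.

For the upper bound we use \cite[Theorem 1.1]{bp}. It states that if $p$ and $p'$ are conditional probabilities of one event given two $\sigma$-fields, and $0<\delta<1/2$, then $\Pr[|p-p'|\ge1-\delta]\le2\delta/(1+\delta)$. Take $\delta=1-d$.

For the lower bound we use the extremal coherent pair from \cite{dp,bp}. Let $d'\in(d,1)$ be rational. Divide $[M]$ into blocks $A,B,C$ with sizes proportional to $1-d'$, $d'$ and $1-d'$. Give label $1$ to $B$ and label $0$ to the rest. Let $V_1$ be the indicator of $A$ and $V_2$ the indicator of $C$. On $A\cup C$, one belief is $0$ and the other is $d'$. This event has probability $2(1-d')/(2-d')$. Apply Theorem~\ref{thm:main} with $2\eta\le d'-d$, and let $d'$ decrease to $d$.
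\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For an integer $m\ge k$, let $G_m$ be the set of vectors $a\in\mathbb Z_{\ge1}^{\Omega}$ with sum $m$. For each $\omega$ and $1\le j\le m-k+1$, exactly $\binom{m-j-1}{k-2}\le m^{k-2}$ of them have $a_\omega=j$.

\paragraph{Upper bound} Let $m=\lceil2k/\epsilon\rceil$. Given a belief $\bp$, round the coordinates of $(m-k)\bp$ up or down to integers with sum $m-k$, and add one to each. This gives $a\in G_m$. The vector $a-(m-k)\bp$ is nonnegative with sum $k$, so $\|a-m\bp\|_1\le2k$. Hence $a/m$ is within $\epsilon/2$ of $\bp$.

Define a distribution on $G_m$ by $\mu(a)=1/(S\min_\omega a_\omega)$, where
\[
S=\sum_{a\in G_m}\frac1{\min_\omega a_\omega}\le\sum_\omega\sum_{a\in G_m}\frac1{a_\omega}\le k\,m^{k-2}(1+\ln m).
\]
Put $\mu_\omega(a)=k\mu(a)a_\omega/m$. Since $\mu$ is symmetric in the labels, each $\mu_\omega$ is a distribution. Also
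\[
\mu_\omega(a)\ge\frac{k}{mS}\ge\frac1{m^{k-1}(1+\ln m)}.
\]
Take the least $T$ with $L:=|\Sigma_T|\ge m^{k-1}(1+\ln m)$, and number the words of $\Sigma_T$ from $0$ to $L-1$. Choose a multiple $Q$ of $L$ such that every $Q\mu_\omega(a)$ is an integer. For each $\omega$, cut $\mathbb Z_Q$ into intervals $I_{\omega,a}$ of lengths $Q\mu_\omega(a)$.

The states are the pairs $(\omega,u)\in\Omega\times\mathbb Z_Q$, with label $\omega$. View number $\ell$ reports the $a$ for which $u+\ell Q/L\in I_{\omega,a}$. Given this report, the probability of $\omega$ is proportional to $\mu_\omega(a)$, so the belief is $a/m$. Every interval has length at least $Q/L$. Therefore, at every state, every $a$ is reported by some view. Theorem~\ref{thm:main} with $\eta=\epsilon/2$ now gives an $(\epsilon,T+n+1)$-universally ambiguous structure.

\paragraph{Lower bound} Let $\theta$ be $(\epsilon,T)$-universally ambiguous. For $\sigma\in\Sigma_T$, let $b_\sigma(\bx,\omega)$ be the probability that the global belief gives to $\omega$ after the speakers $\sigma$ at stimulus $\bx$. Any percept reached within $T$ rounds equals some $b_\sigma(\bx,\cdot)$: delete repeated speakers and pad the word to length $T$. Summing over the histories $h$ that $\sigma$ can produce,
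\[
\E\,\frac1{b_\sigma(\bX,W)}=\sum_h\Pr[h]\sum_{\omega:\,\bq_h(\omega)>0}\frac{\bq_h(\omega)}{\bq_h(\omega)}\le k.
\]
So some pair $(\bx,\omega)$ of positive probability satisfies $\sum_\sigma1/b_\sigma(\bx,\omega)\le k|\Sigma_T|$.

Let $m=\lfloor1/(3\epsilon)\rfloor$. The beliefs $a/m$ with $a\in G_m$ are at pairwise distance at least $1/m>2\epsilon$. They are therefore approximated at $\bx$ by distinct words. The word for $a$ has $b_\sigma(\bx,\omega)\le a_\omega/m+\epsilon\le2a_\omega/m$. Thus, for small $\epsilon$,
\[
k\,n(n-1)^{T-1}\ \ge\ \sum_{a\in G_m}\frac m{2a_\omega}\ \ge\ \frac m2\sum_{j=1}^{\lfloor m/2\rfloor}\frac1j\binom{m-j-1}{k-2}\ =\ \Omega(m^{k-1}\ln m).
\]
Taking logarithms gives the bound.
\end{proof}

\section{Proofs for Section 5}

\paragraph{Tokens and guards} There are three agents. Agent $i$ has a finite set of \emph{tokens}, which includes two special ones, $0$ and $*$. Her signal $(v_i,u_i)$ consists of a uniform token and an independent sign, and the three signals are independent. The stimulus of interest is $\bx^0$, at which every agent has $(0,+1)$.

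Call a history \emph{plain} if it has the form $\prod_i(A_i\times\{\pm1\})$ with $0,*\in A_i$. The tokens in $A_i$ are \emph{live} and the others are \emph{dead}. Let $[v]$ be the indicator that token $v$ is live.

Each token $v$ of agent $i$ has a \emph{guard} $G_v$. This is a product of two affine functions, one in the indicators of each other agent's non-special tokens. All special tokens have guard zero, except that agent 3's token $0$ has a guard called the \emph{trigger}. In each affine factor, multiply the constant term by the corresponding agent's $[*]$, which equals $1$ at plain histories. Expanding gives
\[
G_v=\sum_{v',v''}g_v(v',v'')\,[v'][v''],
\]
where $g_v$ vanishes whenever one of its arguments is $0$. We write $g_{\rm tr}$ for the coefficients of the trigger. Given a \emph{payload} function $\varphi$ and a constant $c>0$, define
\begin{equation}\label{eq:tokens}
\Pr[W=1\mid\bx]=\frac12+u_1u_3\,\varphi(v_1,v_2)+c\,\big(u_1g_{v_1}(v_2,v_3)+u_2g_{v_2}(v_1,v_3)+u_3g_{v_3}(v_1,v_2)\big).
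\end{equation}
We always take $|\varphi|<1/2$ and $c$ small enough that this is a probability.

\begin{lemma}\label{lem:tokens}
Consider the stimulus $\bx^0$ and a plain history.
\begin{enumerate}
\item Suppose agent 1 or 2 speaks, or agent 3 speaks while the trigger is zero. She announces $1/2$, exactly her live tokens with nonzero guards die, and the history stays plain.
\item Suppose agent 3 speaks while the trigger is nonzero and her other live tokens have zero guards. She reveals her signal $(0,+1)$. On the remaining rectangle,
\[
\Pr[W=1\mid\bx]=\frac12+u_1\varphi(v_1,v_2)+c\,g_{\rm tr}(v_1,v_2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i$ be the speaker and $j,l$ the other agents. Every term of \eqref{eq:tokens} that contains $u_j$ or $u_l$ averages to zero for her. Her local belief at $(v,u)$ is therefore $1/2+c\,u\,G_v/(|A_j||A_l|)$. This determines what she reveals in both cases. The last formula follows by setting $v_3=0$ and $u_3=1$, since $g_{v_1}$ and $g_{v_2}$ vanish when $v_3=0$.
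\end{proof}

\paragraph{The clock} Fix $R\geq1$. Give agent 1 tokens $\alpha_1,\dots,\alpha_{R+1}$, agent 2 tokens $\gamma_1,\dots,\gamma_{R+1}$, and agent 3 tokens $b_1,\dots,b_R$. Their guards are
\[
G_{\alpha_1}=1,\qquad G_{\alpha_{t+1}}=1-[\gamma_t],\qquad G_{\gamma_t}=1-[\alpha_t],\qquad G_{b_t}=(1-[\alpha_t])\,[\gamma_t].
\]
In both constructions the trigger is zero while $\gamma_{R+1}$ is live. By Lemma~\ref{lem:tokens}, under every order the clock tokens die in the sequence $\alpha_1,\gamma_1,\dots,\alpha_{R+1},\gamma_{R+1}$. The token $b_t$ dies during this process exactly if agent 3 speaks between the deaths of $\alpha_t$ and $\gamma_t$. So any subset of the $b_t$ can be left live when the clock ends, and from then on every $G_{b_t}$ is zero.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
A percept is determined by a rectangle containing the stimulus, and there are at most $2^{3(N-1)}$ of these.

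For the construction, let $R\ge2$ be even and take the clock. For $1\le t\le R$, give agent 1 a token $a_t$ and agent 2 a token $a'_t$, both with guard $1-[b_t]$. Let the trigger be $1-[\gamma_{R+1}]$. Each signal has at most $4R+6$ values. Write $a_0$ and $a'_0$ for the tokens $0$ of agents 1 and 2. Define
\[
\varphi(a_s,a'_t)=c\,\Big(2^s+2^t-\big(\tfrac R2+1\big)2^s\,\mathbf 1\{s=t\}\Big)\qquad(0\le s,t\le R),
\]
and let $\varphi=0$ elsewhere.

Fix $S\subset\{1,\dots,R\}$ of size $R/2$. Put $S_0=S\cup\{0\}$ and $C_S=\sum_{t\in S_0}2^t>1$. In the submatrix of $\varphi$ indexed by $S_0\times S_0$, every row and every column has sum $c\,C_S$.

Run the clock so that $b_t$ stays live exactly for $t\in S$. Agents 1 and 2 both speak after the last death of a $b_t$. When the clock ends, their live tokens are therefore $\{*\}\cup\{a_t:t\in S_0\}$ and $\{*\}\cup\{a'_t:t\in S_0\}$. Now let agents 3, 1 and 2 speak in that order.
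\begin{itemize}
\item Agent 3 reveals $(0,+1)$ by Lemma~\ref{lem:tokens}. On the remaining rectangle, $g_{\rm tr}$ is the indicator of $v_1=v_2=*$.
\item Agent 1's local belief is $1/2+u\,c\,C_S/(R/2+2)$ at $(a_s,u)$, and $1/2+c/(R/2+2)$ at $(*,u)$. She therefore reveals exactly that $u_1=+1$ and $v_1\ne*$.
\item Agent 2's local belief is now $1/2+c\,C_S/(R/2+1)$ at $(a'_t,u)$, and $1/2$ at $(*,u)$. He reveals exactly that $v_2\ne*$.
\end{itemize}
All row and column averages are now equal. The history is a perfect consensus with belief $1/2+c\,C_S/(R/2+1)$. Different sets $S$ have different $C_S$, so $\bx^0$ has at least $\binom R{R/2}\ge2^R/(R+1)$ percepts. Take the largest even $R$ with $4R+6\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
A turn can be simulated in time polynomial in the size of the table, and at most $\sum_i|\mathcal S_i|$ turns change the history. For two agents, simulate the two reductions and compare the results. For three agents, a certificate lists the history-changing turns of two conversations that end in perfect consensus with different beliefs. So the problem is in NP.

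For hardness we reduce from positive one-in-three satisfiability, which is NP-complete \cite[Problem LO4]{gj}. An instance has $R$ Boolean variables and a nonempty list of clauses $C_j$, each a set of three variables. It asks whether some assignment makes exactly one variable true in every clause.

Take the clock, and regard variable $t$ as true if $b_t$ is dead when the clock ends. For each clause, give agent 1 a token $e_j$ with guard
\[
G_{e_j}=(1-[\gamma_{R+1}])\Big(2-\sum_{t\in C_j}[b_t]\Big).
\]
This guard is zero until the clock ends. Afterwards it is nonzero exactly when clause $j$ is violated. Let the trigger be $\sum_j(1-[e_j])$ and let $\varphi\equiv0.49$. An inverse-polynomial $c$ makes \eqref{eq:tokens} a probability, so the table has polynomial size.

Every order runs the clock to its end and produces an assignment. Every assignment is produced by some order. If the assignment satisfies all clauses, then the trigger and the guards of all live tokens are zero. The history is a perfect consensus with belief $1/2$.

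Otherwise, agent 1's next turn kills some $e_j$ and makes the trigger nonzero. On her following turn, agent 3 reveals $(0,+1)$ by Lemma~\ref{lem:tokens}. Since $g_{\rm tr}(0,\cdot)=0$, agent 1's local belief at her true signal $(0,+1)$ is $0.99$ at every later history. The percept equals her final local belief, so it is $0.99$.

The all-false assignment violates every clause, so $0.99$ is always a percept of $\bx^0$. The only other possible percept is $0.5$, and it occurs exactly when the instance is satisfiable.
\end{proof}

\end{document}
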